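# Tight Bounds for Regional Fulfillment of Unit Demands in General Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

When orders are routed greedily, backlogs at busy fulfillment centers can make delivery much slower than travel times require. Hathcock, Ravi and Sinha showed that splitting the network into regions, not necessarily contiguous, repairs this on the line. For unit demands and capacities and aspect ratio $\rho$, they use $3\log_2\rho$ regions to bring the total delay within a factor 6 of the minimum assignment cost.

We show that for $D$ unit demands and unit capacities in *any* metric, $O(\varepsilon^{-1}\log(1+\min\{\rho,D\}))$ regions give a factor $1+\varepsilon$ for every $0<\varepsilon\le1$. More generally, for unit demands and integer capacities at most $C$, we determine the worst-case number of regions up to an absolute constant whenever $\rho\ge5$ and $\varepsilon\ge1/D$. For a fixed number $r$ of regions and $C\le D$, the worst-case factor is $\Theta(C^{1-1/r}D^{1/r})$. Finally, we show that on the line, two regions that follow the minimum cost assignment can be worse than the best two regions by a factor $\Omega(D)$.

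## 1 Introduction

An online retailer that wants fast delivery can send each order to the fulfillment center (FC) that will deliver it soonest. This rule is easy to operate, but it ignores the waiting that one order imposes on others. One remedy, adopted by Amazon [SAA+26], is to divide the network into regions and run the rule separately in each. With enough regions all waiting can be removed, but the simplicity of the rule is then lost. In this paper we ask how many regions are needed.

**Backlog Equilibria:** We use the model of Hathcock, Ravi and Sinha [HRS26]. Demands and FCs lie in a metric of travel times $\ell_{ij}$. Each FC $j$ has a capacity and carries a backlog $\beta_j$, and demand $i$ uses an FC of its region that minimizes $\ell_{ij}+\beta_j$. At equilibrium, the backlogs keep every FC within its capacity. The benchmark for the resulting total delay is $\mathrm{OPT}$, the least total travel time of a feasible assignment.

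**Regionalization:** Suppose seven unit demands share one location, and there are seven unit-capacity FCs: one at distance 4, two at distance 2, and four at distance 1. Then $\mathrm{OPT}=12$. In a single region someone must be willing to use the farthest FC, so everyone has delay at least 4 and the best total is 28. Giving that FC and one demand their own region lowers the total to 16, and a third region lowers it to 12. Thus different distance scales can call for different regions. Our results show that with unit capacities, examples of this kind are the worst ones up to constants in the number of regions, however complicated the metric.

### 1.1 Contributions

All our results concern $D$ unit demands and integer capacities at most $C$. As in the approximation results of [HRS26], regions need not be contiguous.

Our starting point is the approximation theorem of [HRS26, Theorem 2.7]. On the line with $C=1$ and aspect ratio $\rho$, it gives delay $6\,\mathrm{OPT}$ with $3\log_2\rho$ regions. Its extension to $q$-dimensional Euclidean space uses $(2+\lceil\sqrt q\,\rceil)^q\log_2\rho$ regions and loses a factor $4\sqrt q+2$.

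Our main theorem applies to every metric, every capacity bound and every target factor $1+\varepsilon$. For $\rho\ge5$ and $\varepsilon\ge1/D$, its number of regions is optimal in the worst case up to an absolute constant. The table lists three special cases, for $\rho\ge5$ and $D\ge2$.

| Capacities | Range of $\varepsilon$ | Worst-case number of regions for delay $(1+\varepsilon)\mathrm{OPT}$ |
|---|---|---|
| unit | $D^{-1/2}\le\varepsilon\le1$ | $\Theta(\varepsilon^{-1}\log\min\{\rho,D\})$ |
| unit | $1\le\varepsilon\le D$ | $\Theta(1+\log\min\{\rho,D\}/\log(1+\varepsilon))$ |
| arbitrary | $1/D\le\varepsilon\le1$ | $\Theta(\min\{\rho/\varepsilon,\sqrt{D/\varepsilon}\})$ |

The main idea is to cut along the level sets of an optimal dual solution. The dual maps any instance to the line without stretching any distance or shrinking any assigned pair. Rounding this image to a grid gives both the regions and their backlogs.

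We then fix the number of regions $r$. For $C\le D$, we show that the worst-case ratio of delay to $\mathrm{OPT}$ is $\Theta(C^{1-1/r}D^{1/r})$, with constants depending on $r$. The case $r=1$ is due to [HRS26, Theorems 2.6 and 4.2].

The last row of the table shows that large capacities are expensive in general metrics. In normed spaces of fixed dimension, we show that logarithmically many regions suffice for any fixed $\varepsilon$, whatever the capacities.

We also answer two questions from [HRS26]. On the line, following the minimum cost assignment can lose a factor $\Omega(D)$ against the best solution with two regions. In general metrics, optimal regionalization is NP-hard for every fixed $r\ge3$.

### 1.2 Related Work

The closest work is [HRS26], and we know of no later improvement of its bounds. We use its characterization of equilibria. We also build on its device of bucketing assigned pairs by length and coloring segments of the line periodically. Sinha et al. [SAA+26] describe regionalization in practice, and Grover, Si and Toriello [GST25] study an optimization model for designing contiguous regions.

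Waiting times act as prices in other settings, such as the healthcare model of [BCK16]. The choice of which servers each customer class may use is studied for queueing systems in [ACG22]. Hartline and Roughgarden [HR08] prove a logarithmic loss in welfare when payments are burnt. Our lower bounds give every scale about the same cost, in the spirit of the equal-revenue examples of auction theory.

Several of our tools are classical. The map to the line is the Kantorovich–Rubinstein potential of optimal transport (see [Vil09]), and shifted grids go back to [HM85]. Lemma 3.1 is a form of the known fact that added supply lowers prices in an assignment market [DG85], proved through the lattice structure of prices [SS71]. Coloring links of similar length so that equal colors are far apart is standard in wireless scheduling (e.g., [Hal10]).

## 2 Preliminaries and Problem Statement

**Equilibrium Solutions and Delay.** An *instance* consists of a set $\mathcal D$ of $D$ unit demands and a set $\mathcal F$ of FCs with positive integer capacities $C_j$, where $\sum_jC_j\ge D$. They lie in a metric $\ell$, and several may share a location. The *aspect ratio* is $\rho=\max\ell_{ij}/\min\ell_{ij}$, taken over $i\in\mathcal D$ and $j\in\mathcal F$, with $\rho=\infty$ if the minimum is zero.

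The *cost* of an assignment is its total travel time, and $\mathrm{OPT}$ is the minimum cost. If $\mathrm{OPT}=0$, one region with no backlogs has zero delay, so we assume $\mathrm{OPT}>0$. The next two definitions follow [HRS26].

**Definition 2.1.** An *equilibrium* is a feasible assignment together with backlogs $\beta_j\ge0$ such that each demand $i$ uses only FCs attaining $\delta_i:=\min_j(\ell_{ij}+\beta_j)$, and each FC with spare capacity has zero backlog. Its *delay* is $\sum_i\delta_i$.

**Regionalized Solutions.**

**Definition 2.2.** A *solution with $r$ regions* partitions $\mathcal D\cup\mathcal F$ into $r$ parts, each with enough capacity for its demands, and specifies an equilibrium in each part. Its delay is the sum of the delays of the parts.

Unit demands allow the orders at one location to be divided among regions, while an FC always belongs to a single region. Some divisibility is necessary. Consider one indivisible demand of size $D$, with $D-1$ unit FCs at distance 1 and one at distance $L$. Every solution has delay at least $DL$, whereas $\mathrm{OPT}=L+D-1$.

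We use the following characterization. It is complementary slackness for the assignment LP, and it remains valid if some capacities are zero.

**Theorem 2.3** ([HRS26, Theorem 2.4]). *An assignment $x$ and backlogs $\beta$ form an equilibrium if and only if $x$ has minimum cost and $\beta$ maximizes*
$$\sum_i\min_j(\ell_{ij}+\beta_j)-\sum_jC_j\beta_j$$
*over $\beta\ge0$.*

In particular, an equilibrium with an integral assignment exists and can be found in polynomial time.

**Problem Statements and Results.** Section 3 develops a way to construct regions with small backlogs. In Section 4 we use it to prove our main theorem.

**Theorem 2.4.** *Let $D,C$ be positive integers, $\rho\in[1,\infty]$ and $\varepsilon>0$. Put*
$$K=\min\{\rho,\sqrt{\varepsilon D}\},\qquad N=\frac{\ln(1+K/C)}{\ln(1+\varepsilon/C)}.$$
*Consider instances with at most $D$ unit demands, capacities at most $C$, and aspect ratio at most $\rho$.*

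*(a) Every such instance, in any metric, has a solution with at most $71N+3$ regions and delay at most $(1+\varepsilon)\mathrm{OPT}$. It can be found in polynomial time.*

*(b) If $\rho\ge5$ and $\varepsilon\ge1/D$, there is such an instance in which every solution of delay at most $(1+\varepsilon)\mathrm{OPT}$ has more than $N/160$ regions. Its metric is a tree metric, and is the line if $C=1$.*

One region is always needed, so in the range of (b) the worst-case number of regions is $\Theta(1+N)$. When the number of regions is fixed, a constant factor in that number changes the exponent of the delay. The next theorem, also proved in Section 4, finds the exact exponent.

**Theorem 2.5.** *Let $r\ge1$ and $1\le C\le D$ be integers. Consider instances with at most $D$ unit demands and capacities at most $C$.*

*(a) In any metric, one can find in polynomial time a solution with at most $r$ regions and delay at most $r\,2^{(r-1)/2}\,C^{1-1/r}D^{1/r}\,\mathrm{OPT}$.*

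*(b) If $D\ge2^{r+1}C$, there is such an instance on a tree, and on the line if $C=1$, in which every solution with at most $r$ regions has delay at least $\frac{1}{12(r+1)}C^{1-1/r}D^{1/r}\,\mathrm{OPT}$.*

For $2^{r+1}\le D<2^{r+1}C$, part (b) with capacity bound $\lfloor D/2^{r+1}\rfloor$ gives ratio $\Omega_r(D)$. For smaller $D$, the upper bound is $O_r(1)$. Hence the worst-case ratio is $\Theta_r(C^{1-1/r}D^{1/r})$ for all $C\le D$.

Section 5 gives the examples that answer the two questions of [HRS26], and then treats bounded dimension.

**Theorem 2.6.** *Let $0<\varepsilon\le1$. Every instance with unit demands and arbitrary integer capacities in a $q$-dimensional normed space has a solution of delay at most $(1+\varepsilon)\mathrm{OPT}$ with at most*
$$2\,(673/\varepsilon)^q\,\bigl(1+\log_2\min\{\rho,D\}\bigr)$$
*regions.*

## 3 Construction of Backlogs

In this section we show how to write down regions and their equilibria directly from a dual solution. We first remove spare capacity.

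Call an instance *balanced* if $\sum_jC_j=D$. In any solution of a balanced instance, every region is balanced and every FC is full. The condition on spare capacity is then vacuous, and
$$\text{delay}=\text{cost of the assignment used}+\sum_jC_j\beta_j.\tag{1}$$
We call the last sum the *overhead*. In a balanced region, we may subtract the smallest backlog from all backlogs and still have an equilibrium.

To *trim* an instance, fix an integral minimum cost assignment, lower each capacity to its load, and delete unused FCs. The result is balanced and has the same $\mathrm{OPT}$. Neither the capacities nor the aspect ratio increase.

**Lemma 3.1.** *A solution of the trimmed instance can be converted in polynomial time into a solution of the original instance with the same number of regions and no larger delay.*

*Proof.* Add each deleted FC to an arbitrary region, with capacity zero and a backlog so large that no demand prefers it. This preserves equilibrium.

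Now fix a region. Let $c$ be its current capacity vector, $c'\ge c$ its original one, and $g_c,g_{c'}$ the corresponding objectives in Theorem 2.3. The current backlogs $\beta$ maximize $g_c$. Let $\beta'$ maximize $g_{c'}$.

Write $\wedge,\vee$ for coordinatewise minimum and maximum, and put $\delta_i(\beta)=\min_j(\ell_{ij}+\beta_j)$. Then
$$\delta_i(\beta\wedge\beta')=\min\{\delta_i(\beta),\delta_i(\beta')\},\qquad \delta_i(\beta\vee\beta')\ge\max\{\delta_i(\beta),\delta_i(\beta')\}.$$
It follows that
$$g_{c'}(\beta\wedge\beta')+g_c(\beta\vee\beta')\ \ge\ g_{c'}(\beta')+g_c(\beta)+\sum_j(c'_j-c_j)\max\{\beta'_j-\beta_j,0\}.$$
The last sum is nonnegative and $g_c(\beta\vee\beta')\le g_c(\beta)$, so $\beta\wedge\beta'$ maximizes $g_{c'}$. By Theorem 2.3 it supports an equilibrium for $c'$. Since $\beta\wedge\beta'\le\beta$, no delay increases. ∎

In proving upper bounds we may therefore assume that the instance is balanced. Fix an integral minimum cost assignment $x$. The *reach* $m_j$ of FC $j$ is the largest distance from $j$ to a demand it serves in $x$. Note that $\sum_jm_j\le\mathrm{OPT}$.

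**Lemma 3.2.** *There is an efficiently computable $f:\mathcal D\cup\mathcal F\to\mathbb R$ such that $|f(u)-f(v)|\le\ell_{uv}$ for all $u,v$, and $f(i)-f(j)=\ell_{ij}$ whenever $x$ assigns $i$ to $j$.*

*Proof.* Let $(x,\beta^*)$ be an equilibrium of the whole instance, and set $f(u)=\min_j(\ell_{uj}+\beta^*_j)$. As a minimum of 1-Lipschitz functions, $f$ is 1-Lipschitz. If $x$ assigns $i$ to $j$, then $f(i)=\ell_{ij}+\beta_j^*\ge\ell_{ij}+f(j)$. The Lipschitz property forces equality. ∎

The next lemma is the core of the main theorem.

**Lemma 3.3.** *Let $J$ be a set of FCs of reach at most $U$, where $U>0$, and let $p\ge1$ be an integer. In polynomial time, $J$ and the demands it serves in $x$ can be split into at most $p+2$ regions, each with an equilibrium that uses $x$, so that*
$$\sum_{j\in J}C_j\beta_j\le\frac Up\sum_{j\in J}C_j.$$

*Proof.* Let $\Delta=2U/p$ and choose a shift $\sigma\in[0,\Delta)$. For $j\in J$, let $a_j=\sigma+t_j\Delta$ be the largest point of the grid $\sigma+\Delta\mathbb Z$ that is at most $f(j)$. Set
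$$\beta_j=f(j)-a_j\in[0,\Delta),$$
and place $j$ and its demands in region $t_j\bmod(p+2)$. Each region is balanced, so we only need to check that no demand wants to switch.

Let $x$ assign $i$ to $j\in J$. By Lemma 3.2,
$$\delta:=\ell_{ij}+\beta_j=f(i)-a_j,\qquad\text{and}\qquad\delta\le U+\Delta=\tfrac12(p+2)\Delta.$$
Let $j'$ be an FC in the same region. If $a_{j'}\le a_j$, then
$$\ell_{ij'}+\beta_{j'}\ge\bigl(f(i)-f(j')\bigr)+\bigl(f(j')-a_{j'}\bigr)\ge f(i)-a_j=\delta.$$
Otherwise $a_{j'}-a_j\ge(p+2)\Delta\ge2\delta$, and
$$\ell_{ij'}+\beta_{j'}\ge f(j')-f(i)\ge a_{j'}-(a_j+\delta)\ge\delta.$$
So each region is in equilibrium, for every $\sigma$.

If $\sigma$ is uniformly random, each $\beta_j$ has mean $\Delta/2=U/p$. Hence some shift meets the stated bound. Sliding the grid to the right until it first contains some $f(j)$, $j\in J$, only lowers the backlogs. It therefore suffices to try the $|J|$ shifts $f(j)\bmod\Delta$. ∎

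This already strengthens [HRS26, Theorem 2.7] with small constants.

**Corollary 3.4.** *In any metric with unit demands, unit capacities and $1<\rho<\infty$, and for every integer $p\ge1$, there is a solution with at most $(p+2)\lceil\log_2\rho\rceil$ regions and delay at most $(1+2/p)\mathrm{OPT}$. In particular, $3\lceil\log_2\rho\rceil$ regions give a factor 3.*

*Proof.* Scale so that the smallest demand–FC distance is 1, and trim. Partition the FCs into classes $s=1,\dots,\lceil\log_2\rho\rceil$ with $2^{s-1}\le m_j\le2^s$. Apply Lemma 3.3 to class $s$ with $U=2^s$. The overhead is at most $\sum_j2m_j/p=2\,\mathrm{OPT}/p$. ∎

## 4 Regionalization

In this section we prove Theorems 2.4 and 2.5. We give the two upper bounds first, and then one family of examples that yields both lower bounds.

### 4.1 A Prescribed Delay

Suppose the average travel time is 1. Then FC $j$ can afford a backlog of about $\varepsilon(1+m_j/C)$, where the first term is paid for by its number of demands and the second by its longest trip. We group the FCs by this quantity.

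*Proof of Theorem 2.4(a).* Since $N$ is nondecreasing in $D$, assume there are exactly $D$ demands. Trim the instance and scale it so that $\mathrm{OPT}=D$. The smallest demand–FC distance is then at most 1, so
$$m_j\le\rho\ \text{ for all }j,\qquad\sum_jm_j\le D=\sum_jC_j.$$
All regions will use $x$. By (1), it suffices to keep the overhead at most $\varepsilon D$. The inequalities $y/(1+y)\le\ln(1+y)\le y$ give
$$N\ \ge\ \frac C\varepsilon\ln\Bigl(1+\frac KC\Bigr)\ \ge\ \frac{K}{\varepsilon(1+K/C)}.\tag{2}$$

Let $M=K(1+K/C)$. Give each FC with $m_j>M$, together with its demands, a region of its own with zero backlog. If $K=\rho$, there are no such FCs. Otherwise $D=K^2/\varepsilon$, and by (2) their number is at most
$$\frac DM=\frac K{\varepsilon(1+K/C)}\le N.$$
It remains to handle the FCs of reach at most $M$ using at most $70N+3$ regions.

*Case 1: $K\le C$.* Here $M\le2K$. Apply Lemma 3.3 once, with $U=2K$ and $p=\lceil2K/\varepsilon\rceil$. The overhead is at most $\varepsilon D$. By (2), $N\ge K/(2\varepsilon)$, so we use at most $2K/\varepsilon+3\le4N+3$ regions.

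*Case 2: $K>C$.* Set
$$\lambda=\max\Bigl\{2,\frac\varepsilon{2C}\Bigr\},\qquad p=\Bigl\lceil\frac{2C\lambda}\varepsilon\Bigr\rceil,\qquad S=\bigl\lceil2\log_\lambda(1+K/C)\bigr\rceil.$$
Since $1+M/C\le(1+K/C)^2\le\lambda^S$, we can partition the remaining FCs into classes $s=1,\dots,S$ with
$$\lambda^{s-1}\le1+m_j/C\le\lambda^s.$$
Apply Lemma 3.3 to class $s$ with $U=C\lambda^s$. Every $j$ in this class satisfies $U/p\le\frac\varepsilon2\lambda^{s-1}\le\frac\varepsilon2(1+m_j/C)$. The total overhead is therefore at most
$$\frac\varepsilon2\sum_jC_j\Bigl(1+\frac{m_j}C\Bigr)\le\frac\varepsilon2\Bigl(D+\sum_jm_j\Bigr)\le\varepsilon D.$$

We have used at most $(p+2)S$ regions. If $\varepsilon\ge4C$, then $p=1$ and $1+\varepsilon/C=1+2\lambda\le\lambda^3$. Thus $S\le6N+1$, and $(p+2)S\le18N+3$.

If $\varepsilon<4C$, then $\lambda=2$ and $p+2\le4C/\varepsilon+3\le16C/\varepsilon$. Also $S\le3\log_2(1+K/C)$, because $K>C$. By (2), $(p+2)S\le(48/\ln2)N\le70N$. ∎

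### 4.2 A Prescribed Number of Regions

Lemma 3.3 may spend three regions on a scale even when $p=1$. To obtain the right exponent we can afford only one, and Claim 5.1 below shows that this requires changing the assignment. We peel off one region at a time by solving the assignment problem with truncated distances.

**Lemma 4.1.** *Let $\tau>0$, and consider a balanced instance with capacities at most $C$ and minimum cost at most $W$. In polynomial time it can be split into two balanced parts, either of which may be empty:*

1. *a region with an equilibrium in which each demand has delay at most $\tau$;*
2. *a remainder with at most $CW/\tau$ demands and minimum cost at most $2W$.*

*If $\tau\ge W$, the remainder can be taken to be empty.*

*Proof.* Let $\ell'=\min\{\ell,\tau\}$, which is again a metric. Take an equilibrium $(y,\beta)$ for $\ell'$ with $y$ integral and $\min_j\beta_j=0$. Call a demand *far* if its $\ell$-distance to its FC in $y$ exceeds $\tau$. The $\ell'$-cost of $y$ is at most $W$, so there are at most $W/\tau$ far demands.

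The remainder consists of the FCs that serve a far demand, together with all their demands under $y$. It has at most $CW/\tau$ demands. Everything else forms the region. Both parts are balanced.

If $y$ assigns $i$ to $j$ in the region, then for every FC $j'$ of the instance,
$$\ell_{ij}+\beta_j=\ell'_{ij}+\beta_j\le\ell'_{ij'}+\beta_{j'}.$$
The right side is at most $\ell_{ij'}+\beta_{j'}$, so the region is in equilibrium for $\ell$. Taking $j'$ with $\beta_{j'}=0$ shows that the delay of $i$ is at most $\tau$.

To bound the cost of the remainder, split each FC into unit slots. Let $x$ be a perfect matching of demands to slots of minimum $\ell$-cost, and let $y'$ be the restriction of $y$ to the region. Each has $\ell$-cost at most $W$. Their union, as a multigraph, consists of disjoint alternating cycles and paths. The endpoints of the paths are exactly the demands and slots of the remainder.

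Each path starts and ends with an edge of $x$, so it has an odd number of edges and joins a demand to a slot. Match the two ends of each path. By the triangle inequality, this costs at most $2W$ in total.

Finally, suppose $\tau\ge W$. Then $x$ has no far demand, and any integral assignment with a far demand has $\ell'$-cost at least $W$. So $x$ is also optimal for $\ell'$, and we may take $y=x$. ∎

*Proof of Theorem 2.5(a).* Trim the instance. Let $X=2^{(r-1)/2}C^{1-1/r}D^{1/r}$, and define
$$d_1=D,\qquad d_{s+1}=\frac{2^{s-1}Cd_s}X,\qquad W_s=2^{s-1}\mathrm{OPT},\qquad\tau_s=\frac{X\cdot\mathrm{OPT}}{d_s}.$$
For $s=1,\dots,r$, apply Lemma 4.1 with $W_s$ and $\tau_s$ to what remains of the instance. Since $CW_s/\tau_s=d_{s+1}$, induction shows that step $s$ starts with at most $d_s$ demands and minimum cost at most $W_s$. The region it creates has delay at most $d_s\tau_s=X\cdot\mathrm{OPT}$.

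Moreover, $d_{r+1}=2^{r(r-1)/2}C^rD/X^r=C$, which means that $\tau_r=W_r$. Hence step $r$ leaves no remainder, and the total delay is at most $rX\cdot\mathrm{OPT}$. ∎

### 4.3 Lower Bounds

Given lengths $1\le h_0<\dots<h_T$ and positive integers $k_s,c_s$, define a *star instance* on a tree with center $o$ as follows. *Level* $s$ has $k_s$ FCs of capacity $c_s$, each joined to $o$ by an edge of length $h_s$. Each of these FCs has $c_s-1$ *local* demands, attached to it by edges of length 1. For every FC there is also one demand at $o$.

This instance is balanced, its demand–FC distances lie in $[1,2h_T+1]$, and
$$\mathrm{OPT}\le\sum_sk_s(h_s+c_s-1).\tag{3}$$
If every $c_s=1$, all demands are at $o$. The same demand–FC distances then arise on the line, with the demands at 0 and level $s$ at $h_s$.

**Lemma 4.2.** *In a star instance, every solution with at most $r\le T$ regions has delay at least*
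$$\mathrm{OPT}+(T+1-r)\min_{0\le s<T}k_sc_s(h_{s+1}-h_s).$$

*Proof.* Suppose an FC $j$ of level $s$ shares a region with an FC $j'$ of level $s'>s$. Since $j'$ is full, it serves at least part of a demand $i$ that is not local to it. Then $\ell_{ij'}=\ell_{io}+h_{s'}$, while $\ell_{ij}\le\ell_{io}+h_s$. The equilibrium condition $\ell_{ij'}+\beta_{j'}\le\ell_{ij}+\beta_j$ gives $\beta_j\ge h_{s+1}-h_s$.

At most $r$ levels occur as the highest level of some region, and level $T$ is one of them. Every FC on each of the other levels satisfies the bound just proved. Now apply (1). ∎

*Proof of Theorem 2.4(b).* The assumptions give $K\ge1$. Let $\gamma=8\varepsilon$ and $H=1+K/5\le6K/5$. Define $h_s=(1+C)(1+\gamma/C)^s-C$, so that
$$h_0=1,\qquad h_{s+1}-h_s=\gamma(1+h_s/C).$$
Let $T$ be the largest index with $h_T\le H$. From $h_{T+1}>H$ we get
$$(1+\gamma/C)^{T+1}>1+\frac K{5(1+C)}\ge1+\frac K{10C}.$$
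By concavity, $\ln(1+y/10)\ge\frac1{10}\ln(1+y)$ and $\ln(1+8y)\le8\ln(1+y)$ for $y\ge0$. Hence $T+1>N/80$, and it suffices to give an instance that needs more than $(T+1)/2$ regions. If $T=0$, one demand and one unit FC at distance 1 will do. Assume $T\ge1$.

Take the star instance with $k_s=\lfloor H/h_s\rfloor$ and $c_s=\min\{C,\lceil h_s\rceil\}$. These satisfy
$$H/2<k_sh_s\le H,\qquad c_s-1\le h_s,\qquad c_s(1+h_s/C)\ge h_s.$$
The aspect ratio is at most $2H+1=3+2K/5$, which is at most $\rho$ because $\rho\ge5$ and $K\le\rho$. By (3), $\mathrm{OPT}\le2H(T+1)$.

All demand–FC distances are at least 1, so the number of demands is at most $\mathrm{OPT}$. Since $\gamma T\le h_T-1\le K/5$, this number is at most
$$4HT\le4\cdot\frac{6K}5\cdot\frac K{5\gamma}\le\frac{K^2}\gamma\le D.$$

Finally, for each $s<T$,
$$k_sc_s(h_{s+1}-h_s)\ge\gamma k_sh_s>\gamma H/2.$$
By Lemma 4.2, a solution with at most $(T+1)/2$ regions has delay greater than
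$$\mathrm{OPT}+\frac{T+1}2\cdot\frac{\gamma H}2=\mathrm{OPT}+2\varepsilon H(T+1)\ge(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 2.5(b).* Let $\lambda=\lfloor(D/(2C))^{1/r}\rfloor\ge2$. Take the star instance with $T=r$, $h_s=C\lambda^s$, $k_s=\lambda^{r-s}$ and $c_s=C$. It has at most $2C\lambda^r\le D$ demands, and (3) gives $\mathrm{OPT}\le2(r+1)C\lambda^r$.

By Lemma 4.2, the delay with at most $r$ regions is at least $C^2\lambda^r(\lambda-1)$. Its ratio to $\mathrm{OPT}$ is therefore at least $C(\lambda-1)/(2(r+1))$. The theorem follows from
$$\lambda-1\ge(\lambda+1)/3\ge(D/C)^{1/r}/6.\qquad∎$$

## 5 Regionalization for Specific Metrics

### 5.1 Difficult Examples

Hathcock, Ravi and Sinha ask whether, on the line, an optimal solution with a given number of regions can always be obtained by partitioning the pairs of some minimum cost assignment. We show that it cannot. The loss is linear in $D$, which is the largest possible order by the case $r=1$ of Theorem 2.5.

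**Claim 5.1.** *For every $n\ge1$, there is a line instance with $n+1$ unit demands, unit capacities and a unique minimum cost assignment with the following properties. Some solution with two regions has delay $8n$. Every solution with at most two regions that keeps each assigned pair together has delay at least $n^2/8$.*

*Proof.* Place demand $i_t$ at $3t$ for $0\le t\le n$. Place FC $j_0$ at $-4n$, and FC $j_t$ at $3t-2$ for $1\le t\le n$.

The cost of any assignment is at least the sum of the demand positions minus the sum of the FC positions. Equality holds exactly when every demand is served from its left. By induction on $t$, this forces $i_t$ to use $j_t$. So the pairs $(i_t,j_t)$ form the unique minimum cost assignment. By Theorem 2.3, a region made of such pairs must use them in equilibrium.

For the first property, let $\{i_n,j_0\}$ be one region, with delay $7n$. In the other region, assign $i_{t-1}$ to its nearest FC $j_t$, at distance 1. No backlogs are needed, and the total delay is $8n$.

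For the second property, write $\beta_t$ for the backlog of $j_t$. Suppose $p$ of the pairs $1,\dots,n$ share a region with pair 0. Since $i_0$ does not switch, each of them has $\beta_t\ge4n-(3t-2)>n$. This settles the case $p\ge n/8$.

Suppose $p<n/8$, and let $t_1<\dots<t_{n-p}$ index the pairs of the other region. Demand $i_{t_a}$ does not switch to $j_{t_{a+1}}$, so
$$\beta_{t_{a+1}}\ge\beta_{t_a}+4-3(t_{a+1}-t_a).$$
Summing and using $t_a-t_1\le a-1+p$ gives $\beta_{t_a}\ge a-1-3p$. Thus $i_{t_a}$ has delay at least $a-3p$. Summing over $3p<a\le n-p$ gives total delay at least $(n-4p)^2/2\ge n^2/8$. ∎

They also ask whether optimal regionalization is NP-hard in general metrics. A metric with three nonzero distances suffices to show this.

**Claim 5.2.** *For every fixed $r\ge3$, it is NP-hard to decide whether an instance with unit demands and capacities has a solution with at most $r$ regions and delay $\mathrm{OPT}$.*

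*Proof.* We reduce from graph $r$-colorability, which is NP-complete [GJ79]. Given a graph on $\{1,\dots,n\}$, create a demand $i_v$ and an FC $j_v$ at distance $3n$ for each vertex $v$. For each edge $uv$ with $u<v$, let the distance from $i_u$ to $j_v$ be $3n-1$. All other pairs of distinct points are at distance $4n$. These values are within a factor 2 of each other, so they form a metric.

Any perfect matching other than $\{(i_v,j_v)\}_v$ contains a pair $(i_u,j_v)$ with $u>v$. It therefore costs at least $4n+(n-1)(3n-1)>3n^2$. So $\{(i_v,j_v)\}_v$ is the unique minimum cost assignment.

By (1), a solution has delay $\mathrm{OPT}$ exactly when it uses this assignment with zero backlogs. That is an equilibrium in a region exactly when the vertices of the region form an independent set. ∎

### 5.2 Approximation for Normed Spaces

Star instances with large capacities need many regions because many FCs each serve one distant demand and many nearby ones. In bounded dimension we can avoid this. FCs that are close together can cheaply exchange demands until at most one of them serves both kinds. That FC is then kept apart from its neighbors and needs no backlog.

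Doing this at every scale proves Theorem 2.6; the details are in Appendix A. On the line it removes the unit-capacity assumption of [HRS26, Theorem 2.7].

**Corollary 5.3.** *On the line with unit demands, arbitrary integer capacities and $0<\varepsilon\le1$, delay $(1+\varepsilon)\mathrm{OPT}$ can be achieved with $O(\varepsilon^{-1}(1+\log\min\{\rho,D\}))$ regions. For $\rho\ge5$ and $\varepsilon\ge D^{-1/2}$, this is optimal in the worst case up to a constant factor.*

*Proof.* The upper bound is Theorem 2.6 with $q=1$. The lower bound is Theorem 2.4(b) with $C=1$, where $K\ge\min\{\rho,D^{1/4}\}$. ∎

## 6 Conclusion

For unit demands, $\rho\ge5$ and $\varepsilon\ge1/D$, we have determined up to an absolute constant how many regions are needed in the worst case for delay $(1+\varepsilon)\mathrm{OPT}$. With unit capacities, general metrics are no worse than the line. With large capacities, trees can require polynomially many regions, while spaces of fixed dimension require only logarithmically many for fixed $\varepsilon$.

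Several questions remain. The two bounds of Theorem 2.5 differ by a factor exponential in $r$, which comes from the doubling of cost in Lemma 4.1. Is this loss necessary? What is the right dependence on $\varepsilon$ in Theorem 2.6 for $q\ge2$? Finally, our regions interleave geographically, and it would be useful to know which guarantees survive when they must be contiguous.

## A Omitted Proof from Section 5.2

*Proof of Theorem 2.6.* Trim the instance and scale it so that $\mathrm{OPT}=D$. Let $\eta=\varepsilon/24$ and $S=\lfloor\log_2\min\{\rho,D\}\rfloor$. We maintain an integral assignment, initially $x$. The *length* of a demand is its distance to its current FC. Initially all lengths are at most $\min\{\rho,D\}\le2^{S+1}$.

**Forming groups.** All FCs start out *active*. We run rounds $s=S,S-1,\dots,0$, in which some FCs retire together with their demands. We maintain the invariant that, at the start of round $s$, every demand of an active FC has length at most $2^{s+1}$.

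In round $s$, choose a maximal set of active FCs with pairwise distances greater than $\eta2^{s-1}$, and call them *centers*. Attach each active FC to a nearest center. This partitions the active FCs into *cells* of diameter at most $\eta2^s$. If $s=0$, each cell retires with its demands as one *group*.

If $s\ge1$, call a demand of an active FC *long* if its length at the start of the round exceeds $2^{s-1}$, and *short* otherwise. Let $n_s$ be the number of long demands. In each cell, list the unit slots of capacity FC by FC. If the cell has $b$ long demands, swap each long demand outside the first $b$ slots with a distinct short demand inside them. Over all cells, at most $2n_s$ demands move. Each moves once in this round, and its length changes by at most $\eta2^s$.

In each cell, the FCs that now serve only long demands retire with those demands as one group. At most one FC serves both kinds, and it retires with its demands as a second group. The other FCs stay active. Their demands have length at most $2^{s-1}+\eta2^s\le2^s$, so the invariant is preserved.

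**Delay of the groups.** Let $W$ be the cost of the final assignment, and let $P=\sum_{s\ge1}2^sn_s$. The swaps give $W\le\mathrm{OPT}+2\eta P$. A demand that is long in round $s$ retires in that round, with length at least $2^{s-1}-\eta2^s\ge2^{s-2}$. Hence $P\le4W$, and so $W\le\mathrm{OPT}/(1-8\eta)$.

Each group is balanced. Give it an equilibrium in which some FC $j_0$ has zero backlog. By Theorem 2.3, the assignments of these equilibria cost at most $W$ in total.

Every FC $j$ in a group of round $s$ serves some demand $i$. The condition $\ell_{ij}+\beta_j\le\ell_{ij_0}$ gives $\beta_j\le\ell_{jj_0}\le\eta2^s$. A group with a single FC has zero backlog, so in rounds $s\ge1$ only long demands pay any backlog. By (1), the total delay of all groups is at most
$$W+\eta P+\eta D\le\Bigl(\frac{1+4\eta}{1-8\eta}+\eta\Bigr)\mathrm{OPT}\le(1+19\eta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT},$$
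where we used $\eta\le1/24$.

**Merging groups into regions.** Fix a round $s$. By the invariant, each demand in a group of this round is within $2^{s+1}+\eta2^s\le3\cdot2^s$ of every FC in its cell. These FCs include the center and the zero-backlog FC of its group. In particular, its delay is at most $3\cdot2^s$.

Say that two cells *conflict* if their centers are within $7\cdot2^s$ of each other. If two cells do not conflict, every demand of one is at distance greater than $(7-3-1)2^s=3\cdot2^s$ from every FC of the other. Thus groups from distinct, pairwise nonconflicting cells can share a region. Their assignments and backlogs still form an equilibrium, with the same delays.

The balls of radius $\eta2^{s-2}$ around the centers are disjoint. Comparing volumes, the number of centers within $7\cdot2^s$ of a given center, including itself, is at most
$$(1+28/\eta)^q\le(673/\varepsilon)^q.$$
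Greedy coloring therefore uses at most this many colors to give conflicting cells different colors. Each cell yields at most two groups, so two regions per color suffice. Summing over the $S+1$ rounds gives the stated number of regions. Lemma 3.1 then transfers the solution to the original capacities. ∎
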